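# When Is the Mildest Punishment Optimal? Social Norm Design with Any Number of Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu and van der Schaar studied reputation-based social norms for users who estimate the state of their community from $M$ observations. They showed that the mildest punishment is optimal for $M=0$ and $M=1$ when the benefit-to-cost ratio $\gamma$ is large, and supported this rule for larger $M$ by simulation. We treat every $M$. In their model, the mildest punishment maximizes the fraction of good users for all discount factors that permit cooperation if and only if $\gamma\ge M+2$. For social welfare the corresponding threshold is $2M+3$. Under an explicit patience condition, we prove that the optimal punishment is unique and give an exact test, at each discount factor, for it to be the mildest. If the other parameters are fixed and $M$ grows, the optimum tends to the harshest feasible punishment, and its efficiency loss is exponentially smaller than that of the mildest. This reversal depends on the model's assumption that users evaluate only one-time deviations. For users who optimize their whole plan, we prove that the mildest punishment is optimal for every $M$. If in addition $\gamma\ge10$ and the discount factor is at least $10/(\gamma+9)$, it maximizes welfare among all finite reputation schemes that update labels only on requests from good users.**

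## I. Introduction

File-sharing networks and question-and-answer sites depend on users who help strangers at a cost to themselves. A social norm encourages this by attaching a reputation to each user and withholding service from users whose reputation is bad. Its designer must decide how quickly a bad reputation can be repaired. Slow repair deters good users from refusing service, but it also discourages bad users from earning their way back.

Community enforcement by social norms goes back to Kandori [1] and to Okuno-Fujiwara and Postlewaite [2]. Ellison [3] used randomization to tune the severity of punishment. Design problems for online communities are studied in [4][5], and users who best-respond by solving a Markov decision problem are studied in [6]. Other work limits what a user knows about its current partner [7][8]. Agents who learn about the whole population from a finite sample appear in [9][10].

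The closest work is that of Xu and van der Schaar [11], whose model we use. Each user forms a belief from $M$ sampled reputations, and a bad user who cooperates is forgiven with probability $\alpha$. They find the optimal $\alpha$ for $M=0$ [11, Prop. 7]. For $M=1$ they derive $\alpha=1$ from a large-$\gamma$ approximation [11, Prop. 9]. Larger $M$ is examined numerically, and we know of no later analytical solution. Our contributions are as follows.

- For every $M$, the choice $\alpha=1$ maximizes the fraction of good users at all feasible discount factors exactly when $\gamma\ge M+2$. It maximizes welfare at all of them exactly when $\gamma\ge2M+3$ (Proposition 3). The two objectives are therefore not interchangeable.
- Under a patience condition, the optimal $\alpha$ is unique, and we give a necessary and sufficient test for it to equal 1 (Proposition 4). We also find the optimum and its loss asymptotically as $M\to\infty$. Along a suitable sequence of discount factors, the efficiency of $\alpha=1$ tends to 0 while the optimal efficiency tends to 1 (Proposition 5).
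- The decision rule of [11] considers only one-time deviations. For fully optimizing users we show that $\alpha=1$ is always optimal (Proposition 6). Under explicit conditions that do not depend on $M$, no finite scheme that updates labels only on requests from good users gives higher welfare (Proposition 7).

Section II presents the model and Section III bounds its equilibria. Section IV optimizes the punishment. Section V treats fully optimizing users and general schemes, and Section VI concludes.

## II. System Model

### A. Setup

There is a unit mass of users with discount factor $\beta\in(0,1)$. In every period each user requests one service and is asked for one, with uniformly random matching. A service costs its provider $c$ and gives its requester $b>c>0$. We write

$$\gamma=\frac bc,\qquad k=\frac{1-\beta}{\beta},\qquad r=\frac{k}{\gamma-1},\qquad n=M+1 .$$

We call $\beta$ *feasible* if $r<1$, and assume this throughout. Otherwise the norms below have no equilibrium with a positive fraction of good users.

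### B. Punishment adjustable social norm

Each user is good or bad, and providers are told to serve only good requesters. A provider's label can change only when its requester is good. In that case a refusal makes the provider bad. A good provider who serves stays good, and a bad provider who serves becomes good with probability $\alpha$. The *mildest norm* is $\alpha=1$.

The fraction $x$ of good users is the *social reputation*. We always write

$$y=1-x,\qquad w=y/x .$$

### C. Belief heterogeneity

In every period, independently of its own label, a user samples $M$ reputations and draws a belief $\rho$ about $x$ from the posterior of a uniform prior. The density of beliefs is

$$f(t\mid x)=n\sum_{m=0}^M\binom Mm^2(xt)^m\big(y(1-t)\big)^{M-m}. \tag{1}$$

Let $F(t\mid x)$ be its distribution function and let $S=1-F$. Define

$$T_j(t)=\Pr\big(\mathrm{Bin}(n,1-t)\le j\big),\qquad K(t)=1+\frac{n(1-t)}{t}\le\frac nt,\qquad \Lambda(z)=1+2z+\sum_{j\ge2}\frac{z^j}{(j!)^2}.$$

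Note that $\Lambda(3/4)<2.7$ and $\Lambda(9/8)<4$. Binomial variables in the same expression are independent.

**Proposition 1**: Let $0<t<1$ and $0<x\le1$.

1. We have
$$F(t\mid x)=\Pr\big(\mathrm{Bin}(n,t)+\mathrm{Bin}(M,y)\ge n\big)=x^M\sum_{j=0}^M\binom Mj w^jT_j(t). \tag{2}$$
In particular, $F$ is nonincreasing in $x$, $F\ge t^n$, and $S\ge x^M(1-t^n)$.
2. $tf/F\le n$ and $tf/S\ge nt^n/(1-t^n)$.
3. If $Mw\le1$, then $F(\cdot\mid x)$ is convex on $[0,1]$. Hence $F\le t$ and $F\le tf$.
4. $F\le x^Mt^ne^{MwK(t)}$. If $M\ge1$, also $F\le x^Mt^n\Lambda(M^2w/t)$.

**Proof**: (1) After $j$ bad observations, the posterior is the law of the $(n-j)$-th smallest of $n$ independent uniform variables. Its distribution function is $T_j$. Averaging over $j\sim\mathrm{Bin}(M,y)$ gives (2). The bound on $S$ comes from the term $j=0$.

(2) By (1), $f(t\mid x)/t^M$ is nonincreasing in $t$. Integrating below and above $t$ gives $F\ge tf/n$ and $S\le f\cdot(1-t^n)/(nt^M)$.

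(3) The coefficients of $f$ in the Bernstein basis $\binom Mm t^m(1-t)^{M-m}$ are $n\binom Mm x^my^{M-m}$. They are nondecreasing in $m$ when $My\le x$, so $f$ is nondecreasing.

(4) Since $\binom ni\le\binom ji n^i$ for $i\le j$, we have $T_j\le t^nK(t)^j$. Substitution in (2) gives the first bound. A union bound gives $T_j\le\binom nj t^{n-j}$. The second bound follows because $nM\le2M^2$ and $\binom Mj\binom nj\le M^{2j}/(j!)^2$ for $j\ge2$. ■

## III. System Dynamics and Equilibrium

### A. User's decision problem

A user with belief $\rho$ plans as though the social reputation will remain $\rho$, good users will comply, and bad users will refuse. In [11] the user compares permanent compliance with one refusal followed by compliance.

Under compliance, a good label is worth $X=\rho b/(1-\beta+\alpha\beta\rho)$ more than a bad one. A good provider therefore serves a good requester when $\beta X\ge c$, and a bad provider does so when $\alpha\beta X\ge c$. This gives the belief thresholds of [11, Prop. 2]:

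$$\rho_G=\frac{k}{\gamma-\alpha}\ \le\ r\ \le\ \rho_B=\frac r\alpha . \tag{3}$$

We use this decision rule in Sections III and IV.

### B. Dynamics and equilibrium

In one period the social reputation changes by $xD(\alpha,x)$, where

$$D(\alpha,x)=\alpha yS(\rho_B\mid x)-xF(\rho_G\mid x). \tag{4}$$

An equilibrium is a zero of this change. If $\alpha\le r$, the only equilibrium is $x=0$, so we take $\alpha\in(r,1]$. Then $D(\alpha,0)>0>D(\alpha,1)$. On $(0,1)$, $D$ has the sign of $H-1$, where

$$H(\alpha,x)=\frac{\alpha wS(\rho_B\mid x)}{F(\rho_G\mid x)} .$$

As in [11], a positive equilibrium is *stable* if $\partial D/\partial x<0$ there.

The *efficiency* $R(\alpha)$ is the largest equilibrium, or equivalently the largest $x$ with $D(\alpha,x)\ge0$. It is stable unless it is a multiple root, a possibility we address in Section IV. A maximizer $\alpha^*$ of $R$ exists because $\{D\ge0\}$ is compact in $[r,1]\times[0,1]$.

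We put $x_1=R(1)$, with corresponding values $y_1$ and $w_1$. Since $D(1,x)=y-F(r\mid x)$,

$$F(r\mid x_1)=y_1,\qquad S(r\mid x_1)=x_1 . \tag{5}$$

Finally, define

$$\omega(\alpha)=\frac{1-R(\alpha)}{R(\alpha)},\qquad \ell(\alpha)=\frac{\rho_G^n}{\alpha(1-\rho_B^n)},\qquad \varepsilon(\alpha)=M\ell(\alpha)K(\rho_G).$$

The inequality $\omega\ge\ell$ below is the efficiency upper bound of [11, Prop. 6]. We show that it is nearly exact when $\varepsilon$ is small.

**Proposition 2**: Fix $\alpha\in(r,1]$.

1. $\omega\ge\ell$. If $\varepsilon\le1/4$, then $\omega\le(1+2\varepsilon)\ell$.
2. If $M\ge1$ and $w\ge\ell\,\Lambda(M^2w/\rho_G)$, then $\omega\le w$.
3. If $M\le1$ or $M^2w\le\frac32\rho_G$, then $\partial H/\partial w>0$. An equilibrium at such a point is stable.

**Proof**: At a positive equilibrium, $w=F(\rho_G\mid x)/(\alpha S(\rho_B\mid x))\ge\ell$, because $F(t\mid x)\ge t^n$.

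By Proposition 1(1) and 1(4), $D\ge0$ under the hypothesis of part 2, and also whenever $w\ge\ell e^{MwK(\rho_G)}$. The latter holds at $w=(1+2\varepsilon)\ell$, since $e^{\varepsilon(1+2\varepsilon)}\le e^{3\varepsilon/2}\le1+2\varepsilon$ for $\varepsilon\le1/4$. This proves parts 1 and 2.

For part 3, write

$$H=\alpha\,\frac{\sum_j\binom Mjw^j(1-T_j(\rho_B))}{\sum_j\binom Mjw^{j-1}T_j(\rho_G)} .$$

The numerator is positive and nondecreasing in $w$. The derivative of the denominator, multiplied by $w^2$, is

$$-\rho_G^n+\sum_{j=2}^M(j-1)\binom Mjw^jT_j(\rho_G).$$

The sum is empty if $M\le1$. Otherwise the estimates in the proof of Proposition 1(4) bound it by

$$\rho_G^n\sum_{j\ge2}\frac{(j-1)(3/2)^j}{(j!)^2}<0.8\,\rho_G^n .$$

So the denominator has negative derivative. ■

## IV. Optimal Punishment Design

### A. Sharp thresholds for every number of observations

Besides efficiency we consider *welfare*, measured by the fraction $U$ of requests that are served. The average payoff per period is $(b-c)U$. At an equilibrium $x$,

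$$U=x\big[xS(\rho_G\mid x)+yS(\rho_B\mid x)\big]=x^2\Big[1+\Big(\frac1\alpha-1\Big)F(\rho_G\mid x)\Big]. \tag{6}$$

The mildest norm attains $U=x_1^2$.

**Proposition 3**: Let $M\ge0$ and $\gamma>1$.

1. For every feasible $\beta$, the function $\ell$ has a unique minimizer $\hat\alpha\in(r,1]$, and $R$ is strictly increasing on $(r,\hat\alpha]$. In particular, $\alpha=1$ is the unique maximizer of $R$ whenever
$$\gamma\ge1+\frac{n(1-r^n)}{1+Mr^n}. \tag{7}$$
2. The choice $\alpha=1$ maximizes efficiency for every feasible $\beta$ if and only if $\gamma\ge M+2$.
3. The pair $(\alpha,x)=(1,x_1)$ maximizes welfare over all $\alpha$ and their equilibria, for every feasible $\beta$, if and only if $\gamma\ge2M+3$.

**Proof**: (1) By (3) and Proposition 1(2), for every $x\in(0,1)$,

$$\begin{aligned}\frac{\partial\ln H}{\partial\alpha}&=\frac1\alpha\left(1+\frac{\rho_Bf(\rho_B\mid x)}{S(\rho_B\mid x)}\right)-\frac{1}{\gamma-\alpha}\,\frac{\rho_Gf(\rho_G\mid x)}{F(\rho_G\mid x)}\\ &\ge\frac{1+M\rho_B^n}{\alpha(1-\rho_B^n)}-\frac n{\gamma-\alpha}\;=\;-\frac{d\ln\ell}{d\alpha}.\end{aligned}$$

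The last expression decreases strictly in $\alpha$ and tends to $+\infty$ as $\alpha\downarrow r$. Thus $\hat\alpha$ is unique, and it equals 1 exactly when (7) holds. If $r<\alpha<\alpha'\le\hat\alpha$, then $H(\alpha',R(\alpha))>1$, so $R(\alpha')>R(\alpha)$.

(2) If $\gamma\ge n+1$, then (7) holds for every $r$. Conversely, fix $\alpha$ and let $\beta\to1$. Then $\varepsilon(\alpha)\to0$, so Proposition 2 gives

$$\omega(\alpha)\sim\ell(\alpha)\sim\frac{k^n}{\alpha(\gamma-\alpha)^n}. \tag{8}$$

If $\gamma<n+1$, the denominator has negative derivative at $\alpha=1$. Some $\alpha<1$ is therefore strictly better for all $\beta$ near 1.

(3) Suppose $\gamma\ge2n+1$. Let $x$ be a positive equilibrium for some $\alpha<1$. By part 1, $x<x_1$. Put $q=\sqrt\alpha$ and $\xi=(1-q)y_1$. We have

$$\Big(\frac r{\rho_G}\Big)^n=\Big(1+\frac{1-\alpha}{\gamma-1}\Big)^n\le e^{(1-\alpha)/2}\le\frac1q .$$

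By Proposition 1(2), $F(t\mid x)/t^n$ is nonincreasing in $t$. Hence

$$F(\rho_G\mid x)\ge qF(r\mid x)\ge qy_1 .$$

Also $S(\rho_B\mid x)\le S(r\mid x_1)=x_1$. The equation $D=0$ now gives $x/y\le qx_1/y_1$, that is, $x\le qx_1/(q+\xi)$. The first bracket in (6) is at most

$$x(1-qy_1)+yx_1=x_1+x\xi\le x_1(1+\xi).$$

Therefore $U\le x_1^2\,q(1+\xi)/(q+\xi)<x_1^2$.

Conversely, fix $\alpha$, take $x=R(\alpha)$, and let $\beta\to1$. Then $F(\rho_G\mid x)=\alpha\omega S(\rho_B\mid x)\sim\alpha\ell$. By (6) and (8),

$$1-U\sim(1+\alpha)\ell\sim k^n\,\frac{1+1/\alpha}{(\gamma-\alpha)^n}.$$

The logarithmic derivative of the last expression at $\alpha=1$ is $-\frac12+\frac n{\gamma-1}$. It is positive when $\gamma<2n+1$, so some $\alpha<1$ is then strictly better for $\beta$ near 1. ■

The equilibria in both converse arguments are stable, by Proposition 2(3). The equilibrium $x_1$ is stable for all but finitely many $r$ for each $M$. Indeed, $F(r\mid x)=1-x$ defines $r$ as a smooth semialgebraic function of $x$, and multiple roots occur only at its critical values.

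At those exceptional values one can use $x^\circ=\sup\{x:D(1,x)>0\}$, where the drift changes sign from positive to negative. Under (7), the proof of part 1 shows that $x^\circ$ also exceeds every equilibrium of every $\alpha<1$.

### B. The exact optimum at a given discount factor

We now fix $\beta$ and assume the patience condition

$$4M^2r^M\le1 . \tag{9}$$

It always holds for $M=0$. It holds for every $M$ if $r\le1/4$, and for all large $M$ at any fixed $r<1$. Define

$$\Gamma_M(r)=1+\left(w_1+\frac{y_1}{rf(r\mid x_1)}\right)^{-1}.$$

This quantity depends only on $M$ and $r$.

**Proposition 4**: Assume (9). The maximizer $\alpha^*$ of $R$ is unique, and $R(\alpha^*)$ is stable. Moreover,

$$\alpha^*=1\quad\Longleftrightarrow\quad\gamma\ge\Gamma_M(r).$$

If $\gamma<\Gamma_M(r)$, then $(\alpha^*,R(\alpha^*))$ is the solution of $D=\partial D/\partial\alpha=0$ in $(r,1)\times(0,1)$ with the largest $x$.

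**Proof**: (1) *Location of $x_1$.* For $M\ge1$, condition (9) gives $r^n\le r/(4M^2)\le1/16$. Hence

$$\ell(1)\Lambda(3/4)\le3r^n\le\frac{3r}{4M^2}.$$

Proposition 2(2) yields

$$M^2w_1\le\tfrac34r , \tag{10}$$

which is trivial for $M=0$. By Proposition 1(3), $F(\cdot\mid x)$ is convex for every $x\ge x_1$.

(2) *Uniqueness.* We have

$$\frac{\partial D}{\partial\alpha}=y\big[S(\rho_B\mid x)+\rho_Bf(\rho_B\mid x)\big]-\frac xk\,\rho_G^2f(\rho_G\mid x). \tag{11}$$

Let $x\ge x_1$. The function $S(t\mid x)+tf(t\mid x)$ has derivative $t\,\partial_tf\ge0$, and $t^2f(t\mid x)$ is strictly increasing. Since $\rho_B$ decreases and $\rho_G$ increases with $\alpha$, the function $D(\cdot,x)$ is strictly concave.

If there were two maximizers, their midpoint would have $D>0$ at $x=\max R$, which is impossible. Also, $D(\cdot,R(\alpha^*))$ attains its maximum value 0 at $\alpha^*$. If $\alpha^*<1$, its derivative vanishes there, which gives the stated characterization.

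(3) *The test.* By (5) and (11), $\partial_\alpha D(1,x_1)\ge0$ exactly when $\gamma\ge\Gamma_M(r)$. If this fails, then $D(\alpha,x_1)>0$ for $\alpha$ slightly below 1, so $\alpha^*<1$.

Suppose it holds, and let $\alpha<1$. Strict concavity gives $H(\alpha,x_1)<1$. It remains to exclude equilibria above $x_1$. Convexity of $F(\cdot\mid x_1)$ gives $y_1\le rf(r\mid x_1)$ and $y_1\le r$. Thus

$$\gamma-1\ge\frac1{w_1+1}=x_1\ge1-r,\qquad\text{and so}\qquad \rho_G\ge\frac{r(\gamma-1)}{\gamma-r}\ge\frac r2 .$$

By (10), Proposition 2(3) applies to all $w\le w_1$. Hence $H(\alpha,x)<1$ on $[x_1,1)$, and $R(\alpha)<x_1$.

(4) *Stability.* Write $\rho_G(\alpha^*)=\lambda r$. By Proposition 2(3), we may assume $M\ge2$, and it suffices to prove

$$\omega(\alpha^*)\le\bar w:=\frac{3\lambda r}{2M^2}.$$

For $\lambda\ge1/2$ this follows from (10). For $\lambda<1/2$, let $\alpha'=(1+\alpha^*)/2$, so that $\rho_G(\alpha')=2\lambda r/(1+\lambda)$. The function $\alpha(1-(r/\alpha)^n)$ is concave and nonnegative on $[r,1]$. Its value at $\alpha'$ is therefore at least $(1-r^n)/2\ge15/32$. Since $n\ge3$,

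$$\ell(\alpha')\le\frac{32}{15}\Big(\frac{2\lambda}{1+\lambda}\Big)^3r^n\le\frac{32}{15}\cdot\frac{16\lambda}{27}\cdot\frac r{4M^2}<\frac{\bar w}4 .$$

Also $M^2\bar w/\rho_G(\alpha')=3(1+\lambda)/4\le9/8$. Proposition 2(2) gives $\omega(\alpha^*)\le\omega(\alpha')\le\bar w$. ■

**Example 1.** Direct calculation gives

$$\Gamma_0(r)=2-r,\qquad \Gamma_1(r)=1+\frac{2(1-r)^2}{1-r+2r^2}.$$

The first formula agrees with [11, Prop. 7]. For $r\le1/4$, the second replaces the large-$\gamma$ hypothesis of [11, Prop. 9] by an exact condition.

**Example 2.** Take $\beta=1/2$ and $\gamma=6$, as in [11, Fig. 7], so that $r=1/5$. The mildest punishment maximizes efficiency exactly when $M\le4$. Proposition 3 covers $M\le4$. For $M\ge5$, Proposition 2(1) gives $w_1\le2r^n$. Using $f(r\mid x_1)\ge nx_1^Mr^M$ and Proposition 1(4),

$$\frac1{\Gamma_M(r)-1}\le2r^n+\frac{e^{2nMr^M}}n<\frac15 .$$

Hence $\Gamma_M(r)>6$.

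### C. Many observations

The infimum of the values of $\alpha$ that sustain cooperation is $r$. The next result shows that the optimum approaches this value as users become better informed.

**Proposition 5**:

1. Fix $\gamma>1$ and a feasible $\beta$. As $M\to\infty$,
$$\alpha^*=r\left(1+\frac{\ln(\gamma/r)+o(1)}{n}\right),$$
$$1-R(\alpha^*)\sim\frac{(\gamma/r)^{\gamma/(\gamma-r)}}{\gamma-r}\Big(\frac k{\gamma-r}\Big)^n,\qquad 1-R(1)\sim\Big(\frac k{\gamma-1}\Big)^n .$$
2. For every $\gamma>1$ there are feasible discount factors $\beta_M$ such that $R(1)\to0$ and $\max_\alpha R(\alpha)\to1$ as $M\to\infty$.

**Proof**: (1) Since $\rho_G\ge k/\gamma$, both $\varepsilon(1)$ and $\varepsilon(\hat\alpha)$ are at most $nM\ell(1)\gamma/k$, which tends to 0. Proposition 2 gives $\omega(1)\sim r^n$ and

$$\ell(\hat\alpha)\le\ell(\alpha^*)\le\omega(\alpha^*)\le\omega(\hat\alpha)\le(1+o(1))\ell(\hat\alpha). \tag{12}$$

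Put $\alpha=re^{s/n}$, where $0<s\le n\ln(1/r)$, and let $h=r/(\gamma-r)$. Then

$$L_n(s):=\Big(\frac{\gamma-r}k\Big)^n\ell(\alpha)=\frac{e^{-s/n}}{r(1-e^{-s})}\Big(1-\frac{\alpha-r}{\gamma-r}\Big)^{-n}\ge\frac{e^{(h-1/n)s}}{r(1-e^{-s})}.$$

The functions $L_n$ converge locally uniformly on $(0,\infty)$ to

$$L(s)=\frac{e^{hs}}{r(1-e^{-s})}.$$

The lower bound confines their near-minimizers to a fixed compact subinterval for large $n$. The unique minimizer of $L$ is $s=\ln(\gamma/r)$, with value $(\gamma/r)^{\gamma/(\gamma-r)}/(\gamma-r)$. The claims follow from (12).

(2) Choose $\nu\in(0,1)$ with

$$\nu':=\nu\Big(1+\frac1{2(\gamma-1)}\Big)>1 .$$

Choose $\beta_M$ so that $r=n^{-\nu/n}$. For $\alpha=\sqrt r$ we have $\rho_B^n=n^{-\nu/2}$, $\rho_G^n\sim n^{-\nu'}$ and $K(\rho_G)=O(\ln n)$. Thus $\ell(\alpha)\to0$ and $\varepsilon(\alpha)\to0$, so $R(\alpha)\to1$.

For $\alpha=1$, we have $y_1\ge r^n=n^{-\nu}$. By (2) and (5),

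$$x_1=\Pr\big(\mathrm{Bin}(n,1-r)>\mathrm{Bin}(M,y_1)\big).$$

The first variable has mean $O(\ln n)$. The second has mean at least $Mn^{-\nu}$ and variance at most its mean. Markov's and Chebyshev's inequalities give $x_1\to0$. ■

In part 2, $\Gamma_M(r)\le1+1/w_1\to1$, although $\alpha=1$ is not optimal. The test in Proposition 4 therefore needs some restriction on $r$.

## V. Fully Optimizing Users and General Reputation Schemes

### A. User's decision problem

The threshold $\rho_G$ in (3) assumes that a user who refuses will then work to repair its reputation. For $\rho<\rho_B$, the user would prefer not to. We now let users optimize their whole plan, in the spirit of [6], while keeping the same beliefs. We also enlarge the designer's options.

A *reputation scheme* consists of a finite label set $\Theta$, a subset $G$ of good labels, and two stochastic matrices $P_0,P_1$ on $\Theta$. When the requester is good, the provider's label moves according to $P_1$ after service and $P_0$ after refusal. When the requester is bad, no service is given and the label stays the same. This class includes warnings, fixed-length bans, probation and earned exemptions from service. Beliefs have density (1), where $x$ is the mass of $G$.

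Normalize $c=1$, and let $V$ be the optimal value of a user with belief $\rho$. Put $W=\max_{a\in\{0,1\}}\{-a+\beta P_aV\}$, with the maximum taken separately at each label. Then

$$V=\rho\gamma1_G+\rho W+(1-\rho)\beta V .$$

Eliminating $V$ shows that $W$ is the unique solution $W_\delta$ of

$$W_\delta=\max_{a\in\{0,1\}}\big\{-a+\delta P_a(\gamma1_G+W_\delta)\big\},\qquad\delta=\frac\rho{k+\rho}. \tag{13}$$

It satisfies $0\le W_\delta\le\delta\gamma/(1-\delta)$. The belief $\rho=r$ corresponds to $\delta=1/\gamma$.

Users choose a maximizing action, with arbitrary tie-breaking. Let $d(\theta)$ be the resulting probability that a user with label $\theta$ refuses a good requester. An equilibrium with $x>0$ is a distribution $\pi$ with $\pi(G)=x$ that is stationary for the kernel

$$d(\theta)P_0(\theta,\cdot)+(1-d(\theta))P_1(\theta,\cdot).$$

Its welfare is $U=x(1-\bar d)$, where $\bar d=\mathbb E_\pi d$. Equilibria with $x=0$ have zero welfare.

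Under the mildest norm, $W_\delta$ is constant across labels and the service threshold is $r$. Its equilibria are thus the same as in Section III.

### B. Optimality of the mildest norm

**Proposition 6**: Let users optimize fully, and let $M\ge0$, $\gamma>1$ and $r<1$. If a scheme satisfies $P_0(\theta,G)=0$ for every $\theta$, then all its equilibria have $x\le x_1$ and $U\le x_1^2$. In particular, $\alpha=1$ maximizes both efficiency and welfare among the norms of Section II.

**Proof**: If $\rho<r$, then $\delta\gamma<1$. So $W_\delta=0$ solves (13), and refusal is strictly optimal at every label. Only service leads to a good label. Hence, for $x>0$,

$$x\le1-\bar d\le S(r\mid x).$$

This gives $D(1,x)\ge0$, so $x\le x_1$ and $U\le xS(r\mid x)\le x_1^2$. ■

Schemes that sometimes tolerate a refusal need a different argument. The prospect of a future exemption can induce service at beliefs below $r$, and tolerance can raise $x$ and so improve beliefs. Welfare is the appropriate objective here, since labeling everyone good gives $x=1$ with no service.

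**Proposition 7**: Let users optimize fully. Suppose that $\gamma\ge10$ and $r\le1/10$, the latter being equivalent to $\beta\ge10/(\gamma+9)$. For every $M\ge0$, every equilibrium of every reputation scheme satisfies $U\le x_1^2$. The mildest binary norm attains this bound.

**Proof**: We prove an inequality at each label and average it under $\pi$. The cancellation of a potential function under a stationary distribution is the usual duality device for Markov decision problems [12]. Our potential is $W_*:=W_{1/\gamma}$, the value of a user whose belief is $r$. It satisfies $0\le W_*\le10/9$.

Assume $x>0$. At a label $\theta$, put

$$p=P_0(\theta,G),\qquad u=p+\frac{P_0W_*(\theta)}\gamma,\qquad v=\frac{P_1W_*(\theta)}\gamma .$$

Equation (13) gives

$$p\le u\le W_*(\theta)\le\max\{u,v\},\qquad 0\le v\le\tfrac19 . \tag{14}$$

(1) *Beliefs at which the user refuses.* Let $\rho<\rho'$ correspond to $\delta<\delta'$. Monotonicity and contraction of the operator in (13), together with $0\le\gamma1_G+W_\delta\le\gamma/(1-\delta)$, give

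$$0\le W_{\delta'}-W_\delta\le\frac{\gamma(\delta'-\delta)}{(1-\delta)(1-\delta')}=\frac{\gamma(\rho'-\rho)}k. \tag{15}$$

Write $\rho=r(1+z)$ with $z>-1$. Service is optimal only if

$$1-\Big(1-\frac1\gamma\Big)\frac z{1+z}=\frac1{\gamma\delta}\le\frac1\gamma(P_1-P_0)(\gamma1_G+W_\delta)(\theta). \tag{16}$$

By (15), $W_\delta-W_*$ has constant sign and absolute value at most $\gamma|z|/(\gamma-1)$. Thus service requires

$$u-v\le\Big(1-\frac1\gamma\Big)\frac z{1+z}+\frac{|z|}{\gamma-1}. \tag{17}$$

For $z\le0$ the right side is nonpositive. For $z\ge0$ it is nonincreasing in $\gamma$, so it is at most

$$\psi(z):=\frac{0.9z}{1+z}+\frac z9 .$$

We define a number $s=s(\theta)\in(-1,4)$ such that the user refuses whenever $z<s$.

- *Case A: $u>v$.* Let $s>0$ solve $\psi(s)=u-v$. Since $\psi$ is increasing and $\psi(4)>10/9$, we have $s<4$. Refusal for $z<s$ follows from (17).
- *Case B: $u\le v$.* Let $s=-\frac{10}9(v-p)\le0$. For $z<0$ we have $0\le W_\delta\le W_*$, so (16) requires $0.9|z|\le v-p$. This excludes $z<s$.

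(2) *A lower bound on the refusal probability.* Let

$$\hat x=\max\{x,x_1\},\qquad\varphi=F(r\mid\hat x),\qquad\mu=rf(r\mid\hat x).$$

Condition (9) holds, so $F(\cdot\mid\hat x)$ is convex by (10). Hence $\varphi\le\mu$, and for every $z\in[-1,4]$,

$$\varphi+\mu z\le F\big(r(1+z)\mid\hat x\big)\le\frac{1+z}{10}.$$

Taking $z=1$ shows that $\mu\le1/5$. Taking $z=s$ and using $F(\cdot\mid x)\ge F(\cdot\mid\hat x)$ shows that

$$d(\theta)\ge d_0:=\varphi+\mu s,\qquad\gamma(1-d_0)\ge9-s . \tag{18}$$

(3) *The inequality at one label.* We claim that $d=d(\theta)$ satisfies

$$d\Big(1-\frac35p\Big)-\varphi\ \ge\ \frac\mu5\Big(W_*(\theta)-(1-d)\gamma v\Big). \tag{19}$$

The left side minus the right side is affine in $d$. Its slope is

$$1-\frac35p-\frac{\mu\gamma v}5\ge\frac25-\frac2{45}>0 .$$

It therefore suffices to check (19) at $d=d_0$. There the left side is at least $\mu\big(s-\frac35p(1+s)\big)$, because $\varphi\le\mu$. By (14) and (18), it is enough to show that

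$$J:=5s-3p(1+s)-\max\{u,v\}+(9-s)v\ge0 .$$

In Case A, $p\le u=\psi(s)+v$, so

$$J\ge5s-(4+3s)\psi(s)+(5-4s)v .$$

The function

$$\frac{(4+3s)\psi(s)}s=2.7+\frac{0.9}{1+s}+\frac{4+3s}9$$

is convex. It is below $4.66$ at $s=0$ and $s=4$, and hence between them. Also $5-4s\ge-11s/4$ on $[0,4]$, so $(5-4s)v\ge-11s/36\ge-0.31s$. Thus $J\ge0.03s\ge0$.

In Case B, $s\le0$, and so

$$J\ge-\frac{50}9(v-p)-3p+8v=\frac{22v+23p}9\ge0 .$$

This proves (19).

(4) *Averaging.* Stationarity and $W_*\ge0$ imply

$$\mathbb E_\pi W_*\ge\mathbb E_\pi[(1-d)\gamma v],\qquad y\ge\mathbb E_\pi[d(1-p)].$$

Averaging (19) therefore gives $\mathbb E_\pi[d(1-\frac35p)]\ge\varphi$. Consequently

$$\bar d\ge\varphi,\qquad2\bar d+3y\ge5\varphi . \tag{20}$$

(5) *Feedback through beliefs.* If $y\ge y_1$, then $\varphi=y_1$, and $U=(1-y)(1-\bar d)\le x_1^2$.

Suppose $y<y_1$, and recall that $y_1\le r$. For $M\ge1$ and $0\le y'\le r$, differentiation of (2) and a union bound give

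$$\frac{\partial F(r\mid1-y')}{\partial y'}=M\Pr\big(\mathrm{Bin}(n,r)+\mathrm{Bin}(M-1,y')=M\big)\le M\binom{2M}Mr^M\le2r\le\frac15 .$$

Here we used that successive terms of $M\binom{2M}Mr^M$ have ratio $(4+2/M)r<1$. For $M=0$ the derivative is zero. Hence $\varphi\ge y_1-(y_1-y)/5$, and (20) yields $\bar d+y\ge2y_1$. Finally,

$$U=(1-y)(1-\bar d)\le\Big(1-\frac{y+\bar d}2\Big)^2\le x_1^2 .\qquad■$$

## VI. Conclusions

Under the decision rule of [11], the mildest punishment maximizes efficiency at every feasible discount factor exactly when $\gamma\ge M+2$, and welfare exactly when $\gamma\ge2M+3$. At fixed $\beta$ and $\gamma$, enough observations push the efficiency optimum toward the harshest feasible punishment. For fully optimizing users this reversal disappears. When also $\gamma\ge10$ and $r\le1/10$, no finite scheme of the kind defined in Section V improves on the welfare of the mildest binary norm.

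Two questions remain open. We have not found an exact test at a given discount factor outside condition (9), although the sufficient condition (7) still applies there. We have also not optimized the constants in Proposition 7.
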